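\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\A}{\mathbf A}
\newcommand{\W}{\mathbf W}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\noise}{\mathbf e}
\newcommand{\sol}{\widehat{\x}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Expander matrices for weighted sparse recovery:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
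Bah (2016) stated that adjacency matrices of lossless expanders with $\e_{2k}<1/6$ have a weighted robust null space property of order $s$, and deduced error bounds for weighted $\ell_1$ minimization. As printed, both statements are false, even for $s=k$ and a signal with one nonzero entry. We supply the missing relation between $k$, $s$ and the weights, and give a short, self-contained proof of the corrected theorem. The proof enlarges the support greedily and sums one triangle inequality over the rows that the enlarged set meets. It needs no sorting, block decomposition or matching theorem. It also gives smaller constants and allows $\e_{2k}<1/4$. The added relation holds under the ordering of the weights that the original proof tacitly uses, and it is necessary up to the values of two absolute constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

In weighted sparse recovery, as formulated by Rauhut and Ward \cite{RW}, prior knowledge about a signal $\x\in\RR^N$ is encoded in weights $\om_i\ge1$. We observe $\y=\A\x+\noise$, where $\A\in\RR^{n\times N}$ and $\|\noise\|_1\le\eta$, and estimate $\x$ by solving
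\begin{equation}\label{eqn:wl1}\tag{WL1}
\min_{\z\in\RR^N}\ \|\z\|_{\om,1}:=\sum_{i=1}^N\om_i|z_i|
\quad\text{subject to}\quad \|\A\z-\y\|_1\le\eta .
\end{equation}
Bah \cite{Bah} studied this program when $\A$ is the adjacency matrix of a lossless expander of left degree $d$. The main result of that paper, \cite[Theorem 3.1]{Bah}, says that if $\e_{2k}<1/6$, then $\A$ has the weighted robust null space property of order $s$ (Definition \ref{def:rnsp} below) with
\begin{equation}\label{eqn:old}
\rho=\frac{2\e_{2k}}{1-4\e_{2k}},\qquad \tau=\frac1{\sqrt d\,(1-4\e_{2k})}.
\end{equation}
An error bound for \eqref{eqn:wl1} is deduced from it in \cite[Theorem 3.2]{Bah}.

These statements do not relate $k$ to $s$ or to the weights, and in that generality they cannot be proved: Section \ref{sec:counter} gives explicit counterexamples. The gap lies between displays (21) and (22) of \cite{Bah}. There the weight of an index in the support $\cS$ is bounded by the weights of the other indices in the same row, by appeal to an ordering of the weights. Since $\cS$ has already been placed first, such an ordering means that $\cS$ carries the smallest weights, which is not among the hypotheses. Our theorem contains that case with better constants. It also covers all weights and all weighted $s$-sparse supports once $k$ is chosen appropriately.

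For unit weights the result is true, and we know of two earlier routes to it. The first is due to Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS}, and is followed in \cite[Chapter 13]{FR} and in \cite{Bah}. It sorts the vector and bounds the contribution of collision edges. It then cuts the tail into blocks of size $k$, counts the edges from each block to the neighbors of the first, and compares each block with its predecessor. The second route passes through coding theory. Feldman, Malkin, Servedio, Stein and Wainwright \cite{FMSSW} enlarge the support once and build a dual witness from a flow. Viderman \cite{VidLP} simplified this using Hall's theorem, with a check of three classes of nodes. Dimakis, Smarandache and Vontobel \cite{DSV} transfer such results to $\ell_1$ minimization with exact measurements. Table \ref{tab:proofs} compares these arguments with ours.

\begin{table}[ht]
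\centering\small
\begin{tabular}{|l|p{7.2cm}|c|}
\hline
{\bf Proof} & {\bf Ingredients} & {\bf Bound on $\e_{2k}$}\\
\hline
\cite{BGIKS,FR} & sorting, collision estimate, block decomposition, edge count per block, comparison of consecutive blocks & $1/6$\\
\hline
\cite{FMSSW,VidLP} with \cite{DSV} & enlarged support, flow or matching theorem, dual witness, transfer from codes to real vectors & about $1/4$\\
\hline
This paper & enlarged support, one sum over rows & $1/4$\\
\hline
\end{tabular}
\caption{\small Proofs of $k$-sparse recovery with unit weights. The second row comes from the decoding radius $\frac{1-3\e}{1-2\e}\cdot2k$, ignoring rounding, and concerns exact measurements.}
\label{tab:proofs}
\end{table}

The simplification comes from enlarging the support until \emph{every} remaining column has little overlap with it. The tail of the vector can then be bounded entry by entry, and its order no longer matters. The tools themselves are known. The greedy enlargement is essentially Viderman's procedure for locating possible errors in an expander code \cite{VidLin} (see also \cite{CCLO}), and similar closures appear in proof complexity \cite{AHI}. Our estimate \eqref{eqn:level} is \cite[Lemma 9]{BGIKS} in integral form, and \eqref{eqn:row} is a noisy version of \cite[Lemma 11]{DSV}. That a diagonal rescaling costs a ratio of weights in the null space property is used in \cite{KJ}. We have not seen these tools combined in this way, and we prove everything that we use.

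\paragraph{Contributions:}
\begin{enumerate}
\item A short proof of the weighted robust null space property in corrected form, Theorem \ref{thm:rnsp}. It shortens the unweighted proof as well.
\item The resulting error bound and sampling rate, Theorems \ref{thm:error} and \ref{thm:sample}, by standard deductions.
\item A converse, Theorem \ref{thm:counter}, which refutes the printed statements and shows that a hypothesis like ours is needed.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& definitions}

We write $[N]=\{1,\dots,N\}$. For $\cS\subseteq[N]$, the vector $\bv_\cS$ agrees with $\bv$ on $\cS$ and vanishes on the complement $\cS^c$. A matrix $\A\in\{0,1\}^{n\times N}$ is the adjacency matrix of a bipartite graph whose left nodes are its columns and whose right nodes are its rows. We set $\Gamma(i)=\{j:A_{ji}=1\}$ and $\Gamma(\cT)=\bigcup_{i\in\cT}\Gamma(i)$. Throughout, $k$ and $d$ are positive integers.

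\begin{definition}[Lossless expander]
Let $0\le\e<1/2$. The graph is a \emph{$(k,d,\e)$-lossless expander} if $|\Gamma(i)|=d$ for all $i\in[N]$ and $|\Gamma(\cT)|\ge(1-\e)d|\cT|$ whenever $|\cT|\le k$. The least such $\e$ is denoted by $\e_k$.
\end{definition}

We work with $(2k,d,\e)$-lossless expanders, so $\e$ below may be taken to be $\e_{2k}$.

\subsection{Weighted sparsity}

Fix weights $\om_i\ge1$ and a number $s\ge1$. As in \cite{RW}, put $\om(\cS)=\sum_{i\in\cS}\om_i^2$. A set with $\om(\cS)\le s$, or a vector supported on such a set, is called \emph{weighted $s$-sparse}. The error of best weighted $s$-sparse approximation is
\[
\sigma_s(\x)_{\om,1}=\min_{\om(\cS)\le s}\|\x_{\cS^c}\|_{\om,1}.
\]
The order of expansion that recovery requires depends on the support and also on the indices that are much lighter than its heaviest element. For $\kappa\ge1$ we therefore define
\begin{equation}\label{eqn:hull}
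\cS^{(\kappa)}=\cS\cup\Big\{i:\ \kappa\,\om_i<\max_{l\in\cS}\om_l\Big\},
\qquad
k_\kappa(s)=\max_{\om(\cS)\le s}|\cS^{(\kappa)}|,
\end{equation}
with $\emptyset^{(\kappa)}=\emptyset$. The main case is $\kappa=1$. If no weight on $\cS$ exceeds a weight on $\cS^c$, then $\cS^{(1)}=\cS$.

\section{Theoretical results}\label{sec:results}

We prove the null space property, deduce the error bound and the sampling rate, and then evaluate \eqref{eqn:hull} for the usual choices of weights.

\subsection{Robust weighted sparse recovery guarantees}

\begin{definition}[$\w$-RNSP, \cite{Bah}]\label{def:rnsp}
The \emph{weighted robust null space property} of order $s$, with constants $\rho<1$ and $\tau>0$, holds for $\A$ if every $\bv\in\RR^N$ and every weighted $s$-sparse set $\cS$ satisfy
\begin{equation}\label{eqn:rnsp}
\|\bv_\cS\|_{\om,1}\le\rho\,\|\bv_{\cS^c}\|_{\om,1}+\tau\sqrt s\,\|\A\bv\|_1 .
\end{equation}
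\end{definition}

\begin{theorem}\label{thm:rnsp}
Let $\A$ be the adjacency matrix of a $(2k,d,\e)$-lossless expander, and let $\kappa\ge1$. If $\om(\cS)\le s$ and $|\cS^{(\kappa)}|\le k$, then \eqref{eqn:rnsp} holds for all $\bv\in\RR^N$ with
\begin{equation}\label{eqn:const}
\rho=\frac{2\kappa\e}{1-2\e},\qquad \tau=\frac1{d(1-2\e)} .
\end{equation}
In particular, $\A$ has the $\w$-RNSP of order $s$ if $k\ge k_\kappa(s)$ and $\e<1/(2\kappa+2)$.
\end{theorem}

\begin{proof}
\emph{Enlarge the support.} Start with $\cT=\cS^{(\kappa)}$. As long as some column outside $\cT$ has more than $2\e d$ neighbors in $\Gamma(\cT)$, add one such column to $\cT$. Each addition increases $|\Gamma(\cT)|$ by less than $d-2\e d$. After $k$ additions we would have $|\cT|\le2k$ and
\[
|\Gamma(\cT)|<d|\cT|-2\e dk\le(1-\e)d|\cT|,
\]
contrary to expansion. So the process stops at a set $\cT\supseteq\cS^{(\kappa)}$ with $|\cT|<2k$ and
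\begin{equation}\label{eqn:closed}
|\Gamma(i)\cap\Gamma(\cT)|\le2\e d\qquad\text{for all } i\notin\cT .
\end{equation}

\emph{Sum over its rows.} For $j\in\Gamma(\cT)$ let $m_j=\max\{|v_i|:i\in\cT,\ A_{ji}=1\}$. For $t\ge0$, the rows with $m_j>t$ are exactly the neighbors of $\cT_t=\{i\in\cT:|v_i|>t\}$. Hence
\begin{equation}\label{eqn:level}
\sum_{j\in\Gamma(\cT)}m_j=\int_0^\infty|\Gamma(\cT_t)|\,\mathrm dt
\ \ge\ (1-\e)d\int_0^\infty|\cT_t|\,\mathrm dt=(1-\e)d\,\|\bv_\cT\|_1 .
\end{equation}
One term of $(\A\bv)_j$ has modulus $m_j$, so the triangle inequality gives
\begin{equation}\label{eqn:row}
2m_j\le|(\A\bv)_j|+\sum_{i=1}^N A_{ji}|v_i| .
\end{equation}
Sum \eqref{eqn:row} over $j\in\Gamma(\cT)$. On the right, $|v_i|$ is counted $d$ times if $i\in\cT$, and at most $2\e d$ times otherwise, by \eqref{eqn:closed}. Using \eqref{eqn:level} on the left, we obtain
\begin{equation}\label{eqn:core}
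(1-2\e)d\,\|\bv_\cT\|_1\le2\e d\,\|\bv_{\cT^c}\|_1+\|\A\bv\|_1 .
\end{equation}

\emph{Insert the weights.} We may assume $\cS\ne\emptyset$. Let $\mu=\max_{i\in\cS}\om_i\le\sqrt s$. Since $\cT\supseteq\cS^{(\kappa)}$, we have $\|\bv_\cS\|_{\om,1}\le\mu\|\bv_\cT\|_1$ and $\mu\|\bv_{\cT^c}\|_1\le\kappa\|\bv_{\cS^c}\|_{\om,1}$. Multiplying \eqref{eqn:core} by $\mu\tau$ now gives \eqref{eqn:rnsp}.
\end{proof}

\begin{remark}
For $\kappa=1$ the constants \eqref{eqn:const} improve on \eqref{eqn:old}, and $\rho<1$ for all $\e<1/4$. So \cite[Theorem 3.1]{Bah} holds with its stated constants, for arbitrary weights, once $k\ge k_1(s)$. Under the ordering of the weights used in its proof, $\cS^{(1)}=\cS$. Our hypothesis on $\cS$ then reads $\om(\cS)\le s$ and $|\cS|\le k$, which is what that proof assumes at the outset.
\end{remark}

The error bound follows by the usual argument, as in \cite[Chapter 4]{FR} and \cite{RW,Bah}.

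\begin{theorem}\label{thm:error}
Let $\A$, $\cS$, $\rho$ and $\tau$ be as in Theorem \ref{thm:rnsp}, with $\e<1/(2\kappa+2)$. Let $\x\in\RR^N$ and $\y=\A\x+\noise$ with $\|\noise\|_1\le\eta$. Then every solution $\sol$ of \eqref{eqn:wl1} satisfies
\begin{equation}\label{eqn:errorS}
\|\sol-\x\|_{\om,1}\le C_1\|\x_{\cS^c}\|_{\om,1}+C_2\sqrt s\,\eta,
\qquad C_1=\frac{2(1+\rho)}{1-\rho},\quad C_2=\frac{4\tau}{1-\rho}.
\end{equation}
In particular, if $k\ge k_\kappa(s)$, then
\begin{equation}\label{eqn:error}
\|\sol-\x\|_{\om,1}\le C_1\,\sigma_s(\x)_{\om,1}+C_2\sqrt s\,\eta .
\end{equation}
\end{theorem}

\begin{proof}
Put $\bv=\sol-\x$, $a=\|\bv_\cS\|_{\om,1}$, $b=\|\bv_{\cS^c}\|_{\om,1}$ and $\sigma=\|\x_{\cS^c}\|_{\om,1}$. Both $\x$ and $\sol$ are feasible, so $\|\A\bv\|_1\le2\eta$, and Theorem \ref{thm:rnsp} gives $a-\rho b\le2\tau\sqrt s\,\eta$. Minimality gives
\[
\|\x_\cS\|_{\om,1}+\sigma\ \ge\ \|\x+\bv\|_{\om,1}\ \ge\ \|\x_\cS\|_{\om,1}-a+b-\sigma,
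\]
that is, $b-a\le2\sigma$. Therefore
\[
(1-\rho)(a+b)=(1+\rho)(b-a)+2(a-\rho b)\le2(1+\rho)\sigma+4\tau\sqrt s\,\eta ,
\]
which is \eqref{eqn:errorS}. For \eqref{eqn:error}, choose $\cS$ attaining $\sigma_s(\x)_{\om,1}$.
\end{proof}

\begin{remark}
If the columns may be rescaled, then $k\ge s$ and $\e<1/4$ suffice for all weights. Let $\W=\operatorname{diag}(\w)$. A weighted $s$-sparse set has at most $s$ elements, so we can apply Theorem \ref{thm:rnsp} to $\W\bv$ with unit weights and $\kappa=1$. This gives the $\w$-RNSP of order $s$ for $\A\W$, a matrix as sparse as $\A$ but in general not binary.
\end{remark}

\subsection{Sample complexity}

The sampling rate comes from the classical union bound for random expanders (see \cite{BMRV} and \cite[Chapter 13]{FR}), which we include for completeness.

\begin{theorem}\label{thm:sample}
Let $\kappa\ge1$, $k_\kappa(s)\le k\le N$, $0<\e<1/(2\kappa+2)$ and $0<\delta<1$. Suppose that
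\[
d=\Big\lceil\frac1\e\log\frac{eN}{k\delta}\Big\rceil
\qquad\text{and}\qquad n\ge\frac{2e^2kd}{\e}.
\]
Choose the sets $\Gamma(i)$ independently and uniformly among the $d$-subsets of $[n]$. Then, with probability at least $1-\delta$, the bound \eqref{eqn:error} holds for all $\x$ and all $\noise$ with $\|\noise\|_1\le\eta$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:error} it is enough that the graph be a $(2k,d,\e)$-lossless expander. Fix $t\le2k$ columns and reveal their $dt$ edges one at a time. Given the past, each edge lands in a row already seen with probability at most $dt/n$. If these columns fail to expand, this happens at least $r=\lceil\e dt\rceil$ times. That event has probability at most
\[
\binom{dt}{r}\Big(\frac{dt}n\Big)^r\le\Big(\frac{e\,dt}{\e n}\Big)^r
\le\Big(\frac t{2ek}\Big)^{\e dt}\le\Big(\frac t{2k}\Big)^te^{-\e dt},
\]
where we used $t\le 2k$ and $\e d\ge1$. There are at most $(eN/t)^t$ sets of $t$ columns, and $e^{-\e d}\le k\delta/(eN)$. The total failure probability is thus at most $\sum_{t\ge1}(\delta/2)^t\le\delta$.
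\end{proof}

For fixed $\delta$ one can take $n=\mathcal O(\e^{-2}k\log(eN/k))$. This is the rate of \cite[Theorem 3.3]{Bah}, whose parameter $s/\gamma$ is chosen of order $k\log(N/k)$, but now subject to $k\ge k_\kappa(s)$.

\subsection{Discussion on the choice of weights}

\begin{itemize}
\item {\bf Uniform weights.} Here $k_1(s)\le s$. We recover the robust $\ell_1$ guarantee of \cite{BGIKS} under $\e_{2k}<1/4$ in place of $\e_{2k}<1/6$. The factor $2\e/(1-2\e)$ also occurs in \cite[Lemma 16]{BGIKS}, but there it multiplies $\|\bv\|_1$, while here it multiplies $\|\bv_{\cS^c}\|_1$.

\item {\bf Bounded weights.} If all weights lie in $[1,\kappa]$, then $\cS^{(\kappa)}=\cS$, so $k\ge s$ and $\e_{2k}<1/(2\kappa+2)$ suffice. For weights in $[1,2]$ this is the threshold $1/6$ of \cite{Bah}.

\item {\bf Polynomially growing weights.} If $\om_i=i^{\alpha/2}$ with $\alpha>0$, then $\cS^{(1)}=\{1,\dots,\max\cS\}$, so $k_1(s)\le s^{1/\alpha}$. In particular $k\ge s$ suffices when $\alpha\ge1$.

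\item {\bf Prior support estimates.} Let $\om_i=1$ on an estimate $\widetilde\cS$ and $\om_i=1/w$ elsewhere, where $0<w\le1$. Then $\cS^{(1)}\subseteq\cS\cup\widetilde\cS$. So \eqref{eqn:errorS} holds with $\kappa=1$ and $s=\om(\cS)$ whenever $k\ge|\cS\cup\widetilde\cS|$ and $\e_{2k}<1/4$, however small $w$ is.
\end{itemize}

\section{Counterexamples}\label{sec:counter}

We now show, for every choice of weights, that expansion alone cannot guarantee recovery unless $k$ obeys a bound of the kind assumed above. Nothing in Section \ref{sec:results} depends on this section. The construction attaches one extra column to the vertex--edge incidence graph of a complete bipartite graph. Incidence graphs were used in a similar way in \cite[Section 3.1]{CCLO} to produce expander codes of small distance.

\begin{theorem}\label{thm:counter}
Let $L\ge4$ be an integer, let $\kappa=2L-1$, and suppose that $k_\kappa(s)>2\kappa k$. Then there are a $(2k,Lk,\frac3{2L})$-lossless expander with left nodes $[N]$ and adjacency matrix $\A$, and a weighted $s$-sparse vector $\x$, such that $\x$ does not solve \eqref{eqn:wl1} for $\y=\A\x$ and $\eta=0$. Consequently \eqref{eqn:error} and the $\w$-RNSP of order $s$ fail for $\A$, whatever the constants.
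\end{theorem}

\begin{proof}
\emph{The graph.} Put $d=Lk$. Take disjoint subsets $\{h\}$, $\cP$, $\cQ$ of $[N]$, to be placed later, with $|\cP|=d$ and $|\cQ|=d-k$. Thus $|\cP\cup\cQ|=\kappa k$. Arrange $\cP$ in a cycle. There are three kinds of rows:
\begin{enumerate}
\item[(i)] for each $(p,q)\in\cP\times\cQ$, one row adjacent to $p$ and $q$;
\item[(ii)] for each of the $d$ arcs of $k$ consecutive elements of $\cP$, one row adjacent to that arc and to $h$;
\item[(iii)] for each remaining column, $d$ rows adjacent to that column only.
\end{enumerate}
Every column has degree $d$. Let $\cT$ consist of $t\le2k$ columns, with $a$ in $\cP$ and $b$ in $\cQ$. Discard the $ak$ edges from $\cT\cap\cP$ to rows of kind (ii). The other edges from $\cT$ reach $ab$ rows twice, and every other row at most once. Hence
\[
|\Gamma(\cT)|\ge dt-ak-ab\ge dt-kt-\frac{t^2}4\ge\Big(1-\frac3{2L}\Big)dt .
\]
Define $\bv$ to be $k$ at $h$, $-1$ on $\cP$, $1$ on $\cQ$, and $0$ elsewhere. Then $\A\bv=\mathbf 0$.

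\emph{The signal.} Choose $\cS$ with $\om(\cS)\le s$ and $|\cS^{(\kappa)}|>2\kappa k$. If $|\cS|>\kappa k$, place $h$, $\cP$ and $\cQ$ inside $\cS$ and set $\x=\bv$. Otherwise $|\cS^{(\kappa)}\setminus\cS|>\kappa k$. In that case let $h$ be a heaviest element of $\cS$, place $\cP$ and $\cQ$ inside $\cS^{(\kappa)}\setminus\cS$, and set $\x=\bv_{\{h\}}$, so that
\[
\|\x-\bv\|_{\om,1}=\sum_{i\in\cP\cup\cQ}\om_i<\kappa k\cdot\frac{\om_h}\kappa=\|\x\|_{\om,1}.
\]
In both cases $\x$ is weighted $s$-sparse, while $\x-\bv$ is feasible and has strictly smaller weighted norm. So every solution differs from $\x$, although the right side of \eqref{eqn:error} is zero. The same strict inequality shows that $\bv$ violates \eqref{eqn:rnsp} on the support of $\x$ for every $\rho<1$.
\end{proof}

For a concrete instance take $L=10$, $s=k\ge400$, $N>38k$ and $\w=(20,1,\dots,1)$, with $\cS=\{1\}$. Then $\e_{2k}\le3/20<1/6$, and every weighted $s$-sparse set has at most $k$ elements. The signal $\x=(k,0,\dots,0)$ is weighted $s$-sparse and has weighted norm $20k$. A vector of weighted norm $19k$ has the same measurements. This contradicts Theorems 3.1 and 3.2 of \cite{Bah} as printed.

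\begin{remark}
This instance can also be made to have $n\ll N$, using DeVore's construction \cite{DeVore} in place of the rows of kind (iii). For a prime $p\ge d$, index the remaining columns by $(\alpha,\beta)\in\mathbb F_p^2$, and join each to the rows $(r,\alpha r+\beta)\in[d]\times\mathbb F_p$, $r\in[d]$. Two such columns share at most one row. So any $c\le2k$ of them have at least $dc-\binom c2\ge(d-k)c$ neighbors, and the expansion bound is preserved. As $p\to\infty$ with $k$ fixed, $n=\mathcal O(\sqrt N)$.
\end{remark}

\section{Conclusion}

The robust null space property of expander matrices follows from a greedy enlargement of the support and one sum over rows. The weighted version takes only a rescaling, but it needs a hypothesis that is absent from \cite{Bah}. For the error bound \eqref{eqn:error} to hold on all expanders with $\e_{2k}<1/6$, the condition $k\ge k_2(s)$ is sufficient and the condition $k\ge k_{19}(s)/38$ is necessary. We have not determined the critical weight ratio between $2$ and $19$. The converse concerns worst-case expanders, and it does not decide whether random ones can do better.

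\end{document}
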